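# A Short Proof of the Nonpolynomiality Criterion for RBF Networks of Hankel Translates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu>-1/2$, $c>0$, and $\phi(x)=x^{\mu+1/2}F(x^2)$, where $F$ is continuous on $[0,\infty[$. Under a growth condition on $\phi$, Marrero proved that the Hankel translates of the dilates of $\phi$ span a dense subspace of the weighted space $\mathscr C_{\mu,c}$ of continuous functions exactly when $F$ is not a polynomial. We derive this theorem from calculus and the Weierstrass approximation theorem. By a rotation of the plane, a suitable average of these translates is a function of $b+hx^2$, and its difference quotients in $h$ produce every even monomial. No distributions, Hankel transforms, mollifiers, or duality arguments are needed, and neither is the growth condition.

## 1. Introduction and Motivation

*1.1. RBFNNs.* A radial basis function neural network (RBFNN) on $\mathbb R^d$ is a linear combination of functions $g(r\|x-a\|)$, with $r>0$ and $a\in\mathbb R^d$. One asks for which activation functions $g$ these networks approximate all continuous functions uniformly on compact sets. Park and Sandberg [1] gave sufficient conditions involving integrability. For continuous tempered $g$, Chen and Chen [2] showed that only the even polynomials fail, and Pinkus [3] obtained this criterion without any growth restriction (see also [4, Proposition 6.6]). The corresponding criterion for networks of ridge functions is due to Leshno, Lin, Pinkus, and Schocken [5].

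*1.2. The Hankel Translation.* Throughout, $\mu>-1/2$, $I=]0,\infty[$, and $\mathbb Z_+=\{0,1,2,\dots\}$. Scalars may be real or complex. We work in the following spaces.

(i) $\mathscr C_\mu$ is the space of functions $u$ on $I$ for which $x^{-\mu-1/2}u(x)$ extends continuously to $[0,\infty[$.

(ii) For $c\in I$, $\mathscr C_{\mu,c}$ is the space of functions $u$ on $]0,c]$ for which $x^{-\mu-1/2}u(x)$ extends continuously to $[0,c]$. The norm of $u$ is the uniform norm of this extension.

(iii) $\pi_\mu=\operatorname{span}\{x^{2n+\mu+1/2}:n\in\mathbb Z_+\}$.

For $\phi\in\mathscr C_\mu$ and $r,a,x\in I$, the dilates and Hankel translates of $\phi$ are

$$(\lambda_r\phi)(x)=\phi(rx),\qquad (\tau_a\phi)(x)=\int_{|x-a|}^{x+a}\phi(z)\,D_\mu(x,a,z)\,dz, \tag{1}$$

where

$$D_\mu(x,a,z)=\frac{[z^2-(x-a)^2]^{\mu-1/2}\,[(x+a)^2-z^2]^{\mu-1/2}}{2^{3\mu-1}\pi^{1/2}\,\Gamma(\mu+1/2)\,(xaz)^{\mu-1/2}}. \tag{2}$$

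*1.3. RBFNNs of Hankel Translates.* These networks are the elements of

$$\mathscr S_1(\phi)=\operatorname{span}\{\tau_a(\lambda_r\phi):a,r\in I\}.$$

Marrero [6, Theorem 9] proved that $\mathscr S_1(\phi)$ is dense in $\mathscr C_{\mu,c}$ precisely when $\phi\notin\pi_\mu$. She assumed that $\phi\in\mathscr C_\mu$ defines an absolutely regular distribution on the Zemanian space $\mathscr H_\mu$, which restricts its growth at infinity.

Her proof takes a measure annihilating $\mathscr S_1(\phi)$ and shows that it is a Hankel convolution operator. The exchange formula then confines the distributional Hankel transform of $\phi$ to the origin, and a structure theorem for zero-supported Hankel distributions completes the argument. In later work [7] she relaxed the continuity of $\phi$, in the spirit of the Euclidean result of Liao, Fang, and Nuttle [8]. We consider only continuous $\phi$, and we have not had the text of [7] available for a detailed comparison.

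*1.4. Objectives.* We give an elementary proof of Marrero's criterion, valid for every $\phi\in\mathscr C_\mu$. In Section 2 we compute one explicit average of Hankel translates (Proposition 2). This average turns Hankel translation into ordinary translation in the variable $x^2$. Up to a power of its variable it is also a repeated primitive, so it is as smooth as we need and is inverted by differentiation (Proposition 3). The criterion follows in Section 3 as Theorem 5.

The ingredients have classical sources. Obtaining monomials from difference quotients in a scale parameter is the device used in [5]. The angular form of the translation in Lemma 4 is the Bessel generalized translation of Delsarte and Levitan (see, e.g., [9]). The rotation invariance behind Proposition 2 is familiar from Wishart distributions [10, Chapter 3], and the resulting identity is a relative of Sonine's second finite integral [11, §12.13]; for Sonine formulas on matrix cones, see [12]. The function (4) below is an Erdélyi–Kober integral of integer order. Our contribution is the use of this average to settle the density problem. None of the cited results is assumed in the proofs.

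## 2. An Average of Hankel Translates

*Definition 1.* For $F$ continuous on $[0,\infty[$ and an integer $N\ge\mu+1$, put

$$K(x,y)=\int_{-1}^1F(x^2+2txy+y^2)\,(1-t^2)^{\mu-1/2}\,dt\qquad(x,y\ge0), \tag{3}$$

$$G_N(s)=\int_0^1F(sp)\,p^\mu(1-p)^N\,dp\qquad(s\ge0). \tag{4}$$

On the triangle $T=\{(p,q):p,q>0,\ p+q<1\}$, let

$$\omega(p,q)=(pq)^\mu(1-p-q)^{N-\mu-1}.$$

Since $\mu>-1/2$, the function $K$ is continuous on $[0,\infty[^2$ and $\omega$ is integrable on $T$.

**Proposition 2.** *There is a constant $C=C(\mu,N)>0$ such that*

$$\iint_TK(x\sqrt p,\,y\sqrt q)\,\omega(p,q)\,dp\,dq=C\,G_N(x^2+y^2)\qquad(x,y\ge0). \tag{5}$$

*Proof.* Let $\Omega$ be the set of positive definite matrices $M=\begin{pmatrix}p&\rho\\ \rho&q\end{pmatrix}$ with trace less than $1$. In coordinates, it is the bounded open subset of $\mathbb R^3$ given by $(p,q)\in T$ and $|\rho|<\sqrt{pq}$.

Insert (3) into the left side of (5), obtaining an absolutely convergent triple integral, and substitute $\rho=t\sqrt{pq}$. Since $\det M=pq(1-t^2)$ and $d\rho=\sqrt{pq}\,dt$, the result is

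$$\int_\Omega F(v^{\top}Mv)\,(\det M)^{\mu-1/2}\,(1-\operatorname{tr}M)^{N-\mu-1}\,dp\,dq\,d\rho,\qquad v=(x,y)^\top. \tag{6}$$

For a rotation $Q$ of the plane, the linear map $M\mapsto Q^\top MQ$ preserves determinant and trace and carries $\Omega$ onto itself. Its Jacobian has modulus $1$, because $\Omega$ has finite positive volume. Hence (6) is unchanged when $v$ is replaced by $Qv$.

Both sides of (5) therefore depend only on $x^2+y^2$, and we may take $y=0$. In this case (5) follows from

$$K(x\sqrt p,0)=B\left(\tfrac12,\mu+\tfrac12\right)F(x^2p),\qquad \int_0^{1-p}\omega(p,q)\,dq=B(\mu+1,N-\mu)\,p^\mu(1-p)^N,$$

where $B$ is the beta function. □

**Proposition 3.** *The function $G_N$ is of class $C^{N+1}$ on $I$. If it is a polynomial on $I$, then $F$ is a polynomial.*

*Proof.* Substituting $u=sp$ in (4) gives

$$s^{N+\mu+1}G_N(s)=\int_0^s(s-u)^N\,u^\mu F(u)\,du\qquad(s\in I).$$

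The right side is $N!$ times an $(N+1)$-fold primitive of $u^\mu F(u)$, a function continuous on $I$ and integrable near $0$. Thus $G_N\in C^{N+1}(I)$ and

$$F(s)=\frac{s^{-\mu}}{N!}\,\frac{d^{N+1}}{ds^{N+1}}\left[s^{N+\mu+1}G_N(s)\right]\qquad(s\in I). \tag{7}$$

The operator applied to $G_N$ in (7) sends each monomial $s^k$ to a multiple of $s^k$. This proves the second assertion. □

## 3. The Nonpolynomiality Criterion

Every $\phi\in\mathscr C_\mu$ can be written uniquely as

$$\phi(x)=x^{\mu+1/2}F(x^2)\qquad(x\in I)$$

with $F$ continuous on $[0,\infty[$, and $\phi\in\pi_\mu$ means that $F$ is a polynomial. Let $K$ and $G_N$ be associated with this $F$. Given $c\in I$, let $V$ be the closed linear span in $C[0,c]$ of the functions

$$x\longmapsto K(\alpha x,\beta)\qquad(\alpha,\beta\in I). \tag{8}$$

As $K$ is uniformly continuous on bounded sets, $V$ also contains these functions when $\alpha=0$ or $\beta=0$.

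**Lemma 4.** *$\mathscr S_1(\phi)$ is dense in $\mathscr C_{\mu,c}$ if and only if $V=C[0,c]$.*

*Proof.* Put $z^2=x^2+2txa+a^2$, with $-1<t<1$. The two brackets in (2) become $2ax(1+t)$ and $2ax(1-t)$, and $z\,dz=ax\,dt$. So (1) gives

$$x^{-\mu-1/2}\,\tau_a(\lambda_r\phi)(x)=\frac{(ar)^{\mu+1/2}}{2^\mu\pi^{1/2}\,\Gamma(\mu+1/2)}\,K(rx,ra). \tag{9}$$

The pair $(r,ra)$ ranges over all of $I^2$. Hence multiplication by $x^{-\mu-1/2}$, which is an isometry of $\mathscr C_{\mu,c}$ onto $C[0,c]$, carries $\mathscr S_1(\phi)$ onto the span of the functions (8). □

**Theorem 5.** *For every $\phi\in\mathscr C_\mu$ and every $c\in I$, the space $\mathscr S_1(\phi)$ is dense in $\mathscr C_{\mu,c}$ if and only if $\phi\notin\pi_\mu$.*

*Proof.* If $F$ is a polynomial of degree at most $m$, then by (3) the functions (8) are polynomials of degree at most $2m$. Thus $V$ is finite-dimensional, and density fails.

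Suppose now that $F$ is not a polynomial. Fix $n\in\mathbb Z_+$, choose an integer $N\ge\max\{n,\mu+1\}$, and write $G=G_N$. By Proposition 3, $G$ is of class $C^n$ and is not a polynomial on $I$. Hence $G^{(n)}(b)\ne0$ for some $b\in I$.

For each $h\ge0$, Proposition 2 gives

$$G(b+hx^2)=C^{-1}\iint_TK\left(x\sqrt{hp},\sqrt{bq}\right)\omega(p,q)\,dp\,dq. \tag{10}$$

This function of $x$ belongs to $V$. Indeed, partition $T$ into finitely many measurable pieces $T_j$ and pick $(p_j,q_j)\in T_j$. The sums

$$\sum_jK\left(x\sqrt{hp_j},\sqrt{bq_j}\right)\iint_{T_j}\omega$$

lie in $V$. As the mesh tends to $0$, they converge to the integral in (10) uniformly on $[0,c]$, because $K$ is uniformly continuous on bounded sets and $\omega$ is integrable.

Consequently, for $h>0$, the space $V$ contains the difference quotient

$$\frac1{h^n}\sum_{k=0}^n(-1)^{n-k}\binom nkG(b+khx^2)=x^{2n}\int_{[0,1]^n}G^{(n)}\left(b+hx^2(t_1+\dots+t_n)\right)dt_1\cdots dt_n. \tag{11}$$

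The equality is the fundamental theorem of calculus applied $n$ times; for $n=0$ both sides are read as $G(b)$. As $h\to0+$, the right side tends to $G^{(n)}(b)\,x^{2n}$ uniformly on $[0,c]$. Therefore $x^{2n}\in V$.

Since $n$ was arbitrary, $V$ contains every polynomial in $x^2$. The Weierstrass theorem on $[0,c^2]$ yields $V=C[0,c]$, and Lemma 4 finishes the proof. □

## 4. Final Remarks

(i) Theorem 5 contains [6, Theorem 9]. It also covers functions such as $\phi(x)=x^{\mu+1/2}e^{x^2}$, which are excluded there by their growth. When $d=2\mu+2$ is an integer, sufficiency without a growth condition can also be deduced from [3] by averaging over the rotations of $\mathbb R^d$. The proof above treats all $\mu>-1/2$ at once.

(ii) The direct way to transfer the method of [5] would be to smooth $\phi$ by Hankel convolution with test functions. One must then prove that the convolution is smooth at the origin, relate its Taylor coefficients to powers of the Bessel operator, identify the kernels of those powers, and pass back from the smoothed functions to $\phi$. Formulas (5) and (7) replace all of these steps.

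(iii) The proof also shows which nodes suffice. Let $R,\varepsilon>0$, and suppose that $\phi$ agrees with no element of $\pi_\mu$ on $]0,R[$. By (7), $G_N$ is not a polynomial on $]0,R^2[$, so we can choose $b<R^2$. Once $nh<\varepsilon^2$, the approximations to (11) involve only functions $K(\alpha x,\beta)$ with $\alpha<\varepsilon$ and $\beta<R$. By (9), the functions $\tau_a(\lambda_r\phi)$ with $r<\varepsilon$ and $ar<R$ already span a dense subspace of every $\mathscr C_{\mu,c}$.
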